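\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\JE}{\mathsf{JE}}
\newcommand{\JEM}{\mathsf{JEM}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\EM}{\mathsf{EM}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\hgt}{\operatorname{ht}}

\title{Explicit counterparts of congruential\\ and monotonic modal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rohani and Studer realized the modal logics $\E$ and $\EM$ in justification logics with an axiomatically appropriate and schematic constant specification. Under the same assumption, we realize every congruential modal logic, and we give normal realizations for every monotonic modal logic by means of recursive terms. Recursive terms are not needed for non-iterative axioms, nor for a class of uniform axioms that contains the McKinsey axiom. For axioms of rank one, and in particular for $\E$ and $\EM$, the constant specification need not be schematic either. In the other direction, we exhibit a monotonic logic, given by one axiom of modal depth two, that is not realized without recursive terms by the Skolem forms of any finite set of its theorems.
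\end{abstract}

\section{Introduction}

The deontic formula $\Box A$ records that $A$ is obligatory and is silent about the reason. In justification logic~\cite{AF19,KS19} the reason is part of the syntax: one writes $[t]A$, where $t$ is a term. The two languages are linked by realization theorems. Such a theorem says that the boxes of any modal theorem can be filled with terms in a way that preserves provability. The first one is Artemov's theorem for $\mathsf{S4}$~\cite{Art01}. His realizations are \emph{normal}: negative boxes receive distinct variables, so that the other terms can be read as Skolem functions.

Motivated by the deontic paradoxes, Rohani and Studer~\cite{RS21} carried this program over to non-normal modal logic. They defined systems $\JE$ and $\JEM$ with two sorts of terms. For axiomatically appropriate and schematic constant specifications, they proved that $\JE$ realizes the least congruential logic $\E$ and that $\JEM$ normally realizes the least monotonic logic $\EM$. These are the results we improve.

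A theory of obligation usually needs more than $\E$ or $\EM$. Depending on the application, one adopts principles such as
\begin{align}
&\neg(\Box P\wedge\Box\neg P) &&\text{(obligations do not conflict),}\label{eq:D}\\
&\Box P\wedge\Box Q\to\Box(P\wedge Q) &&\text{(obligations agglomerate),}\label{eq:C}\\
&\Box(\Box P\to P) &&\text{(obligations ought to be met).}\notag
\end{align}
The proofs in~\cite{RS21} run through cut-free sequent calculi, so each new combination of principles would call for a new calculus.

For normal modal logics, too, the known methods depend on special features of the logic. Goetschi and Kuznets~\cite{GK12} treat the modal cube with nested sequents, Kushida~\cite{Kus20} uses reductions to $\mathsf K$, and Fitting~\cite{Fit16} covers all Geach logics through canonical models. Nested sequents and semantic arguments have also been applied over an intuitionistic base~\cite{MP25,MPS26}. Shamkanov proved normal realization theorems for $\mathsf{GL}$ and for the logic of transitive closure~\cite{Sha16,Sha25}, and notes in~\cite{Sha25} that he knows of no other non-canonical case.

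What blocks a direct induction on Hilbert-style derivations is modus ponens. The negative boxes of $B$ are positive in $B\to C$ and conversely. To combine normal realizations of the two formulas, one has to substitute terms of each for variables of the other, and these substitutions may be circular. Circularity in modal proofs has been studied by Wang~\cite{Wan14}.

In this paper we nevertheless work with arbitrary Hilbert-style derivations. Let $\Sigma$ be a set of modal formulas. For axiomatically appropriate and schematic constant specifications we prove the following.
\begin{enumerate}
\item The logic $\E+\Sigma$ is realized in $\JE$ extended by one scheme for each member of $\Sigma$ (Theorem~\ref{t:E}).
\item Let $\J$ be \emph{any} extension of $\JEM$ that proves all instances of some normal realization of each member of $\Sigma$. Then $\J$ normally realizes the whole of $\EM+\Sigma$ in each of these cases:
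\begin{enumerate}
\item $\J$ has recursive terms, with $\Sigma$ arbitrary (Theorem~\ref{t:rec});
\item no member of $\Sigma$ has nested boxes (Theorem~\ref{t:nonit});
\item in each member of $\Sigma$, all atoms occur at the same depth and all nested boxes are positive (Theorem~\ref{t:unif}).
\end{enumerate}
\end{enumerate}
Recursive terms can be supplied by a single scheme that does not depend on~$\Sigma$. Case (c) includes the non-canonical McKinsey logic. If $\Sigma$ has rank one, then (1) and (2b) hold without the assumption that the constant specification is schematic (Theorem~\ref{t:rank}). This strengthens both theorems of~\cite{RS21} even for $\Sigma=\emptyset$.

It matters that (2) speaks about any $\J$. The bare existence of a counterpart would say little, since one could identify all terms by an axiom $[s]F\to[t]F$. Our theorems apply in particular to the Skolem forms of the axioms, which put a new function symbol at each positive box. We also show that some hypothesis is needed in (2). For the extension of $\EM$ by
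\[
\Box\Diamond P\wedge\Box Q\to\Box\Diamond(P\wedge Q),
\]
adding to $\JEM$ the Skolem forms of finitely many theorems never suffices, even for realizations that are not normal (Theorem~\ref{t:neg}).

\section{Modal logic and justification logic}

Modal formulas are built from atoms and $\bot$ by $\to$ and $\Box$. The other connectives are the usual abbreviations, with $\Diamond:=\neg\Box\neg$. An occurrence of a subformula is \emph{positive} if it lies in an even number of antecedents, and \emph{negative} otherwise. Its \emph{depth} is the number of boxes in whose scope it lies. A box has the polarity and depth of the subformula that it heads, and it is \emph{nested} if its depth is not zero.

\begin{definition}
A modal formula is \emph{non-iterative} if it has no nested box (cf.~\cite{Lew74}). It has \emph{rank one} if, moreover, all occurrences of atoms have depth one. A formula is \emph{uniform} if all occurrences of atoms in it have the same depth (cf.~\cite{Fin75}). A set of formulas has one of these properties if each of its members does.
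\end{definition}

The axioms of $\E+\Sigma$ and of $\EM+\Sigma$ are the substitution instances of tautologies and of members of $\Sigma$. Their rules are modus ponens and, respectively,
\[
\frac{B\to C\qquad C\to B}{\Box B\to\Box C}\ (\mathbf{RE})
\qquad\text{and}\qquad
\frac{B\to C}{\Box B\to\Box C}\ (\mathbf{RM}).
\]
The logics of these two forms are the \emph{congruential} and the \emph{monotonic} modal logics. Every normal modal logic is monotonic.

We next recall the systems of~\cite{RS21}. \emph{Proof terms} $\lambda,\kappa$ are built from constants $\alpha$ and variables $\xi$ by $\cdot$ and $!$, and in $\JE$ also by $+$. A proof term is \emph{ground} if it has no variables. The \emph{justification terms} of $\JE$ are the expressions $\e(\lambda)$. Those of $\JEM$ are built from justification variables by $t+s$ and $\m(\lambda,t)$. Formulas are built from atoms and $\bot$ by $F\to G$, $\lambda:F$ and $[t]F$. Both systems have axiom schemes for classical propositional logic and
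\[
\begin{array}{ll}
\mathbf{j} & \lambda:(F\to G)\to(\kappa:F\to\lambda\cdot\kappa:G)\\
\mathbf{jt} & \lambda:F\to F\\
\mathbf{j4} & \lambda:F\to{!\lambda}:\lambda:F.
\end{array}
\]
The further axioms of $\JE$ are
\[
\begin{array}{ll}
\mathbf{j{+}}_1 & (\lambda:F\vee\kappa:F)\to(\lambda+\kappa):F\\
\mathbf{je} & (\lambda:(F\to G)\wedge\lambda:(G\to F))\to([\e(\lambda)]F\to[\e(\lambda)]G)\\
\mathbf{je{+}} & ([\e(\lambda)]F\vee[\e(\kappa)]F)\to[\e(\lambda+\kappa)]F,
\end{array}
\]
and those of $\JEM$ are
\[
\begin{array}{ll}
\mathbf{jm} & \lambda:(F\to G)\to([t]F\to[\m(\lambda,t)]G)\\
\mathbf{j{+}}_2 & ([t]F\vee[s]F)\to[t+s]F.
\end{array}
\]

A \emph{substitution} replaces atoms by formulas and variables by terms of the same sort. An \emph{extension} of $\JE$ or $\JEM$ may have further constructors for justification terms and a further set of axioms that is closed under substitution. The schemes above then range over the larger language.

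A \emph{constant specification} $\CS$ for an extension is a set of pairs $(\alpha,F)$ in which $F$ is one of its axioms. It is \emph{axiomatically appropriate} if every axiom occurs in some pair. We call it \emph{schematic} if $(\alpha,F)\in\CS$ implies $(\alpha,F\sigma)\in\CS$ for every substitution $\sigma$. Specifications that are schematic in the sense of~\cite{RS21} have this property. We write $\vdash F$ if $F$ follows by modus ponens from the axioms and the formulas $\alpha:G$ with $(\alpha,G)\in\CS$. The following facts are standard~\cite{Art01,KS19}.

\begin{lemma}\label{l:basic}
In every extension of $\JE$ or $\JEM$:
\begin{enumerate}
\item \textup{(Internalization)} If $\CS$ is axiomatically appropriate and $\vdash F$, then $\vdash\lambda:F$ for some ground $\lambda$.
\item \textup{(Substitution)} If $\CS$ is schematic and $\vdash F$, then $\vdash F\sigma$ for every $\sigma$.
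\end{enumerate}
\end{lemma}
\begin{proof}
Both are inductions on the derivation. In the first, use a constant for an axiom, $\mathbf{j4}$ for a formula $\alpha:G$, and $\mathbf j$ for modus ponens.
\end{proof}

\begin{definition}[Realization]
A \emph{realization} of a modal formula is the result of replacing each of its boxes by some $[t]$. It is \emph{normal} if the negative boxes receive distinct justification variables. A justification logic \emph{(normally) realizes} a modal logic $\Lg$ if it proves a (normal) realization of every theorem of $\Lg$. An extension of $\JEM$ \emph{supports} $\Sigma$ if each $\varphi\in\Sigma$ has a normal realization all of whose substitution instances are provable.
\end{definition}

We write $B^t$ for the realization of $B$ in which every box becomes $[t]$.

\begin{definition}[Explicit axioms]
The logic $\JE(\Sigma)$ extends $\JE$ by all substitution instances of the formulas $\varphi^{\e(\xi_1+\xi_2)}$ with $\varphi\in\Sigma$.

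If $\varphi$ has $p$ negative boxes, its \emph{Skolem form} $\varphi^\sharp$ is obtained by replacing the $j$th negative box by $[x_j]$ and the $i$th positive box by $[\f_{\varphi,i}(x_1,\dots,x_p)]$, where $\f_{\varphi,i}$ is a new function symbol. The logic $\JEM(\Sigma)$ extends $\JEM$ by these symbols and all substitution instances of $\varphi^\sharp$, for $\varphi\in\Sigma$.
\end{definition}

Thus $\JEM(\Sigma)$ supports $\Sigma$.

\begin{example}\label{ex:sk}
The Skolem forms of \eqref{eq:D}, \eqref{eq:C}, $\Box\top$ and the McKinsey axiom $\Box\Diamond P\to\Diamond\Box P$ are
\begin{gather*}
\neg([x]P\wedge[y]\neg P),\qquad
[x]P\wedge[y]Q\to[\mathsf c(x,y)](P\wedge Q),\qquad
[\mathsf n]\top,\\
[x]\neg[\f_1(x,y)]\neg P\to\neg[y]\neg[\f_2(x,y)]P.
\end{gather*}
\end{example}

For justification terms, $s\sqsubseteq t$ means that $\vdash[s]F\to[t]F$ for all $F$. This relation is reflexive and transitive. Given a term $s(z)$, we write $s(t)$ for the result of substituting $t$ for the variable $z$.

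\begin{definition}[Recursive terms]
An extension of $\JEM$ \emph{has recursive terms} if for every justification term $s(z)$ there is a term $u$ with $s(u)\sqsubseteq u$. The logic $\JEM^\mu(\Sigma)$ extends $\JEM(\Sigma)$ by terms $\mu z.s$ and the scheme
\[
\mathbf{j}\mu\qquad [s(\mu z.s)]F\to[\mu z.s]F.
\]
Here $\mu$ binds $z$, terms are identified up to renaming of bound variables, and substitution avoids capture.
\end{definition}

So $\JEM^\mu(\Sigma)$ supports $\Sigma$ and has recursive terms. Informally, $\mu z.s$ is a body of reasons that is closed under the operation $s$. Baur and Studer~\cite{BS21} have suggested fixed points of terms, in a semiring setting, as a way to realize modal fixed point logics.

None of the three systems proves more than its modal logic allows.

\begin{lemma}[Projection]\label{l:proj}
Let $\CS$ be arbitrary. If $\JE(\Sigma)$ proves a realization of $A$, then $\E+\Sigma\vdash A$. If $\JEM(\Sigma)$ or $\JEM^\mu(\Sigma)$ does, then $\EM+\Sigma\vdash A$.
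\end{lemma}
\begin{proof}
Let $\Lg$ be the modal logic in question. Let $^\circ$ fix atoms and $\bot$ and commute with $\to$. Put $([t]F)^\circ:=\Box F^\circ$, and let $(\lambda:F)^\circ$ be $\top$ if $\Lg\vdash F^\circ$ and $\bot$ otherwise. The translations of $\mathbf j$, $\mathbf{je}$ and $\mathbf{jm}$ are theorems of $\Lg$ by modus ponens, $(\mathbf{RE})$ and $(\mathbf{RM})$, respectively. Those of $\mathbf{jt}$ and $\mathbf{j4}$ are theorems by the definition of $^\circ$. All other axioms become instances of tautologies or of members of $\Sigma$. Hence the formulas given by $\CS$ become $\top$, and $\vdash F$ implies $\Lg\vdash F^\circ$.
\end{proof}

\begin{remark}
The three systems remain hyperintensional, provided that $\Lg\nvdash\neg\Box P$. Let $v$ be $\e(\xi)$ or a justification variable, according to the language. Modify the translation by sending every $\xi:F$, and every $[v]F$ with $F\neq P$, to $\bot$. The axioms still become theorems of $\Lg$. For Skolem forms this holds by monotonicity, since $v$ can only fill a negative box. As $[v]P\to[v](P\wedge P)$ becomes $\neg\Box P$, it is not provable.
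\end{remark}

\section{Realization}

In all proofs of this section we fix a derivation $A_1,\dots,A_l$ of $A=A_l$ in the modal logic concerned. We let $\Phi$ be the set of subformulas of its lines, and $b$ the total number of occurrences of boxes in it.

We use Artemov's device of provisional variables~\cite{Art01}, which is also used in~\cite{RS21}, in the following form.

\begin{lemma}[Provisional variables]\label{l:prov}
Let $\CS$ be axiomatically appropriate and schematic, and let $\xi_1,\dots,\xi_k$ be distinct proof variables. Suppose that $G$ is derived from theorems by modus ponens and at most $k$ \emph{provisional steps}, the $i$th of which passes from a formula $H_i$ already derived to $\xi_i:H_i$. Then $\vdash G\theta$ for a substitution $\theta$ that replaces $\xi_1,\dots,\xi_k$ by ground terms and changes nothing else.
\end{lemma}

The variables $\xi_1,\dots,\xi_k$ may occur in any of the formulas involved.

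\begin{proof}
By adding idle steps we may assume that there are exactly $k$. We construct substitutions $\theta_i$ of ground terms for $\xi_1,\dots,\xi_i$ such that $\vdash(\xi_j:H_j)\theta_i$ for all $j\le i$. Let $\theta_0$ be the identity. The formula $H_i$ follows by modus ponens from theorems and the $\xi_j:H_j$ with $j<i$. So Substitution gives $\vdash H_i\theta_{i-1}$, and Internalization gives a ground $\lambda$ with $\vdash\lambda:(H_i\theta_{i-1})$. Let $\theta_i$ be $\theta_{i-1}$ followed by $\xi_i\mapsto\lambda$. By Substitution it is as required. Finally, $\vdash G\theta_k$ follows in the same way as $\vdash H_i\theta_{i-1}$.
\end{proof}

Below, \emph{derivable} means derivable with provisional steps.

\subsection{Realization of congruential logics}

\begin{theorem}\label{t:E}
For every $\Sigma$ and every axiomatically appropriate and schematic $\CS$, the logic $\JE(\Sigma)$ realizes $\E+\Sigma$.
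\end{theorem}
\begin{proof}
Put $\lambda:=\xi_1+\dots+\xi_{2l}$ and $u:=\e(\lambda)$. We derive $A_1^u,\dots,A_l^u$ in turn. If $A_i$ is an axiom, then $A_i^u$ is an instance of a tautology or an axiom of $\JE(\Sigma)$. Modus ponens is preserved. In the case of $(\mathbf{RE})$ we already have $B^u\to C^u$ and $C^u\to B^u$. Two provisional steps and $\mathbf{j{+}}_1$ give $\lambda:(B^u\to C^u)$ and $\lambda:(C^u\to B^u)$, and $\mathbf{je}$ gives $[u]B^u\to[u]C^u$. By Lemma~\ref{l:prov}, the realization $A^u\theta$ is provable.
\end{proof}

\subsection{Normal realization of monotonic logics}\label{s:mon}

Let $\J$ be an extension of $\JEM$ that supports $\Sigma$. For each $\varphi\in\Sigma$ fix a normal realization $\varphi^\rho$ that witnesses this. For an occurrence $\psi$ in $\varphi$, we write $\psi^\rho$ for the corresponding part of $\varphi^\rho$. We write $\psi(\bar D)$ for the result of substituting formulas $D_j$ for the atoms $P_j$ in $\psi$.

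Consider the terms at the positive boxes of $\varphi^\rho$, for those $\varphi$ that are used in our derivation. Replace all free justification variables in them by one variable $z$, and call the resulting finite set $S$. For proof terms $\lambda_1,\dots,\lambda_k$ define
\begin{equation}\label{eq:g}
g(z):=z+\sum_{i=1}^k\m(\lambda_i,z)+\sum_{s\in S}s(z).
\end{equation}
By $\mathbf{j{+}}_2$ and $\mathbf{jm}$ we have, for every $t$,
\begin{gather}
t\sqsubseteq g(t)\quad\text{and}\quad s(t)\sqsubseteq g(t)\ \text{ for } s\in S,\label{eq:g1}\\
\vdash\lambda_i:(F\to G)\to([t]F\to[g(t)]G).\label{eq:g2}
\end{gather}
Except in Appendix~\ref{ap:rank}, we take $\lambda_i:=\xi_i$. Then one provisional step leads from $F\to G$ to all the formulas $[t]F\to[g(t)]G$. We call this \emph{lifting} $F\to G$. In each proof the number of liftings will be bounded independently of $g$, and $k$ is that bound.

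Finally, let $p$ be the number of negative boxes of $A$. Put $\mathbf x:=x_0+\dots+x_p$, where the $x_j$ are distinct variables other than $z$.

We shall translate $A$ into a derivable formula that need not be a realization. The next lemma turns such a translation into a normal realization.

\begin{lemma}[Extraction]\label{l:extr}
Suppose that a formula $B^*$ is assigned to each occurrence $B$ in $A$, so that $^*$ fixes atoms and $\bot$ and commutes with $\to$. Suppose that for each occurrence $\Box B$ there is a term $v$ with
\[
\vdash[g(\mathbf x)]B^*\to(\Box B)^*\qquad\text{and}\qquad\vdash(\Box B)^*\to[v]B^*.
\]
Let $A^r$ be the normal realization with $x_j$ at the $j$th negative box and the corresponding $g(v)$ at each positive box. Then $A^*\to A^r$ is derivable with one lifting for each box of $A$.
\end{lemma}
\begin{proof}
By induction on occurrences we derive $B^*\to B^r$ for positive $B$ and $B^r\to B^*$ for negative $B$. The cases of atoms, $\bot$ and $\to$ are propositional. For $\Box B$, lift the implication obtained for $B$. If $\Box B$ is positive, then $(\Box B)^*$ implies $[v]B^*$, which implies $[g(v)]B^r$. If it is negative, then $[x_j]B^r$ implies $[\mathbf x]B^r$, hence $[g(\mathbf x)]B^*$, hence $(\Box B)^*$.
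\end{proof}

If $A^*$ is derivable too, Lemma~\ref{l:prov} gives $\vdash A^r\theta$. Since $\theta$ changes only proof variables, $A^r\theta$ is again a normal realization of $A$.

\begin{theorem}\label{t:rec}
Let $\Sigma$ be arbitrary, and let $\J$ be an extension of $\JEM$ that supports $\Sigma$ and has recursive terms. If $\CS$ is axiomatically appropriate and schematic, then $\J$ normally realizes $\EM+\Sigma$.
\end{theorem}
\begin{proof}
Take $k:=2b$. Choose $u$ with $g(\mathbf x)+g(u)\sqsubseteq u$. Then $g(\mathbf x)\sqsubseteq u$, and $s(u)\sqsubseteq u$ for $s\in S$. Moreover, lifting $F\to G$ yields $[u]F\to[u]G$.

We derive $A_1^u,\dots,A_l^u$ in turn. Tautologies and modus ponens are immediate, and $(\mathbf{RM})$ takes one lifting. Let $A_i=\varphi(\bar D)$ with $\varphi\in\Sigma$. Let $\sigma$ send every justification variable to $u$ and each $P_j$ to $D_j^u$. For an occurrence $\psi$ in $\varphi$ put
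\[
\psi':=\psi^\rho\sigma\qquad\text{and}\qquad\psi'':=\psi(\bar D)^u.
\]
By induction we derive $\psi'\to\psi''$ for positive $\psi$ and $\psi''\to\psi'$ for negative~$\psi$. The two formulas coincide for atoms and $\bot$, and the case of $\to$ is propositional. If $\Box\psi$ is positive, then $(\Box\psi)'$ is $[s(u)]\psi'$ for some $s\in S$. This implies $[u]\psi'$ and, by a lifting, $[u]\psi''$. If $\Box\psi$ is negative, a lifting gives $[u]\psi''\to[u]\psi'$, as required. Since $\vdash\varphi'$, we obtain $\varphi''$, which is $A_i^u$.

So $A^u$ is derivable with at most $b$ liftings. Now apply Lemma~\ref{l:extr} with $B^*:=B^u$ and $v:=u$, and then Lemma~\ref{l:prov}.
\end{proof}

Together with Lemma~\ref{l:proj}, this gives an exact correspondence for all logics of both kinds.

\begin{corollary}
Let $\CS$ be axiomatically appropriate and schematic. For all $\Sigma$ and $A$:
\begin{enumerate}
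\item $\E+\Sigma\vdash A$ if and only if $\JE(\Sigma)$ proves a realization of $A$;
\item $\EM+\Sigma\vdash A$ if and only if $\JEM^\mu(\Sigma)$ proves a normal realization of~$A$.
\end{enumerate}
\end{corollary}

\subsection{Normal realization without recursive terms}

We now want to replace $u$ by the finite iterates of $g$. In general, none of them is closed under $g$. However, a derivation involves only finitely many formulas, and in each model two consecutive iterates must agree on them. There are two difficulties. The place where the iterates agree depends on the model, and the formulas themselves contain the boxes that are being translated. The next lemma deals with both by carrying out a binary search inside the logic.

\begin{lemma}[Selection]\label{l:sel}
Let $t_0\sqsubseteq t_1\sqsubseteq\dots\sqsubseteq t_{2^n}$. To any formulas $F_1,\dots,F_n$ one can assign formulas $C_1,\dots,C_n$ and $\chi_0,\dots,\chi_{2^n-1}$ such that $C_i$ does not depend on $F_{i+1},\dots,F_n$ and the following hold.
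\begin{enumerate}
\item $\vdash\bigvee_h\chi_h$, and for all $i$ and all $h<2^n$,
\[
\vdash\chi_h\to\bigl((C_i\leftrightarrow[t_h]F_i)\wedge(C_i\leftrightarrow[t_{h+1}]F_i)\bigr).
\]
\item $\vdash[t_0]F_i\to C_i$ and $\vdash C_i\to[t_{2^n}]F_i$.
\item $\vdash\bigwedge_{h<2^n}([t_h]F_i\to[t_{h+1}]F_j)\to(C_i\to C_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a binary string $w$ of length $i\le n$ put $\#w:=\sum_{j\le i}w_j2^{n-j}$. Once $C_1,\dots,C_i$ are defined, let $\chi(w)$ be the conjunction of the $C_j$ with $w_j=1$ and the $\neg C_j$ with $w_j=0$. The empty conjunction is $\top$. Define recursively
\[
C_i:=\bigvee_{w\in\{0,1\}^{i-1}}\bigl(\chi(w)\wedge[t_{\#w+2^{n-i}}]F_i\bigr).
\]
For $h<2^n$ let $\chi_h:=\chi(w)$, where $w$ is the string of length $n$ with $\#w=h$. The disjunction of the $\chi_h$ is an instance of a tautology.

Fix such $h$ and $w$, and assume $\chi_h$. Let $w'$ consist of the first $i-1$ digits of $w$, and put $c:=\#w'+2^{n-i}$. Then $\chi(w')$ holds and the other conjunctions of the same length fail, so $C_i\leftrightarrow[t_c]F_i$. If $w_i=1$, then $C_i$ holds and $c\le h$, so both $[t_h]F_i$ and $[t_{h+1}]F_i$ hold. If $w_i=0$, then $C_i$ fails and $h+1\le c$, so both fail. This proves the first claim. The other two follow by distinguishing the cases $\chi_h$.
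\end{proof}

From now on, $\Box B_1,\dots,\Box B_n$ are the boxed formulas of $\Phi$, listed by non-decreasing length, and $g^j$ is the $j$-fold iterate of $g$.

\begin{theorem}\label{t:nonit}
Let $\Sigma$ be non-iterative, and let $\J$ be an extension of $\JEM$ that supports $\Sigma$. If $\CS$ is axiomatically appropriate and schematic, then $\J$ normally realizes $\EM+\Sigma$.
\end{theorem}
\begin{proof}
Take $k:=2b$ and $t_h:=g^{h+1}(\mathbf x)$ for $h\le2^n$. We define a translation $^*$ on $\Phi$ that fixes atoms and $\bot$ and commutes with $\to$. Put $(\Box B_i)^*:=C_i$, where Lemma~\ref{l:sel} is applied to $F_i:=B_i^*$. This is a legitimate recursion: $B_i^*$ involves only $C_1,\dots,C_{i-1}$, and $C_i$ depends only on $F_1,\dots,F_i$.

We derive $A_1^*,\dots,A_l^*$ in turn. Tautologies and modus ponens are immediate. For $(\mathbf{RM})$, lifting $B_i^*\to B_j^*$ gives $[t_h]B_i^*\to[t_{h+1}]B_j^*$ for all $h<2^n$. Then Lemma~\ref{l:sel}(3) gives $C_i\to C_j$.

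Consider a line $\varphi(\bar D)$ with $\varphi\in\Sigma$, and fix $h<2^n$. Let $\sigma$ send every justification variable to $t_h$ and each $P_j$ to $D_j^*$. Then $\vdash\varphi^\rho\sigma$. The formula $\varphi$ is a Boolean combination of atoms and formulas $\Box\psi$ with $\psi$ free of boxes. For such an occurrence, $\Box\psi(\bar D)$ is some $\Box B_i$, and $\psi\sigma=B_i^*$. Hence $\varphi(\bar D)^*$ arises from $\varphi^\rho\sigma$ by putting $C_i$ in place of certain negative occurrences of $[t_h]B_i^*$ and certain positive occurrences of $[s(t_h)]B_i^*$ with $s\in S$. These occurrences lie only in the scope of Boolean connectives. By \eqref{eq:g1} and Lemma~\ref{l:sel}(1), $\chi_h$ implies
\[
C_i\to[t_h]B_i^*\qquad\text{and}\qquad[s(t_h)]B_i^*\to C_i.
\]
Propositional reasoning now gives $\vdash\chi_h\to\varphi(\bar D)^*$. As $h$ was arbitrary, $\vdash\varphi(\bar D)^*$.

So $A^*$ is derivable with at most $b$ liftings. By Lemma~\ref{l:sel}(2), we can apply Lemma~\ref{l:extr} with $v:=t_{2^n}$. Lemma~\ref{l:prov} completes the proof.
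\end{proof}

The theorem covers every combination of \eqref{eq:D}, \eqref{eq:C}, $\Box\top$, $\neg\Box\bot$ and $\Box P\to P$, among others. Using one selection for each depth, we obtain two further results. Their proofs are in Appendices~\ref{ap:unif} and~\ref{ap:rank}.

\begin{theorem}\label{t:unif}
Let $\Sigma$ be uniform, and let all nested boxes in its members be positive. Let $\J$ be an extension of $\JEM$ that supports $\Sigma$. If $\CS$ is axiomatically appropriate and schematic, then $\J$ normally realizes $\EM+\Sigma$.
\end{theorem}

\begin{example}
The extension of $\mathsf K$ by the McKinsey axiom is not canonical~\cite{Gol91}. It is axiomatized over $\EM$ by \eqref{eq:C}, $\Box\top$ and $\Box\Diamond P\to\Diamond\Box P$, and these formulas satisfy the hypothesis of Theorem~\ref{t:unif}. So for $\CS$ as in that theorem, it is normally realized by $\JEM$ with the last three schemes of Example~\ref{ex:sk}.
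\end{example}

\begin{theorem}\label{t:rank}
Let $\Sigma$ have rank one, and let $\CS$ be axiomatically appropriate but not necessarily schematic. Then $\JE(\Sigma)$ realizes $\E+\Sigma$, and every extension of $\JEM$ that supports $\Sigma$ normally realizes $\EM+\Sigma$.
\end{theorem}

\section{Neighborhood semantics and a limit of realization}

We show that Theorem~\ref{t:rec} fails without recursive terms, and that Theorem~\ref{t:nonit} does not extend to modal depth two.

A \emph{monotonic neighborhood function} on a set $W$ assigns to each $y\in W$ a family $N(y)$ of subsets of $W$ that is closed under supersets. Given truth sets for the atoms, $\Box B$ is true at $y$ if the truth set $|B|$ belongs to $N(y)$. Modus ponens and $(\mathbf{RM})$ preserve truth at all worlds of such a model.

Let $\beta$ be $\Box\Diamond P\wedge\Box Q\to\Box\Diamond(P\wedge Q)$. Using $n$ instances of $\beta$ and $(\mathbf{RM})$, the logic $\EM+\{\beta\}$ proves
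\[
\beta_n:=\Box\Diamond\top\wedge\Box Q_1\wedge\dots\wedge\Box Q_n\to\Box\Diamond(Q_1\wedge\dots\wedge Q_n).
\]

\begin{theorem}\label{t:neg}
Let $\Sigma$ be a set of theorems of $\EM+\{\beta\}$, each containing at most $k$ distinct atoms, and let $n=2^k+1$. Then $\JEM(\Sigma)$ proves no realization of $\beta_n$, whatever the constant specification. In particular, there is no finite set $\Sigma$ of theorems of $\EM+\{\beta\}$ such that $\JEM(\Sigma)$ realizes this logic.
\end{theorem}
\begin{proof}
The model uses the subsets of an $n$-element set that omit at most one point, a family familiar from weakly aggregative logic~\cite{SJ80}. Let $V=\{a_1,\dots,a_n\}$, and let $W$ consist of $V$ and further distinct worlds $w,v_1,v_2,\dots$. For $h\ge0$ define
\begin{align*}
N_h(a)&:=\emptyset\qquad\text{for }a\in V,\\
N_h(v_j)&:=\begin{cases}
\{X\subseteq W\mid V\subseteq X\}&\text{if }j>h,\\
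\{X\subseteq W\mid V\cap X\ne\emptyset\}&\text{if }j\le h,
\end{cases}\\
N_h(w)&:=\{X\subseteq W\mid X\text{ omits at most one point of }V\\
&\hspace{8em}\text{and }v_j\in X\text{ for all }j>h\}.
\end{align*}
Each $N_h$ is monotonic, and $N_h(y)\subseteq N_{h+1}(y)$ for all $y$. Assign heights to justification terms by
\begin{gather*}
\hgt(x):=0,\qquad\hgt(t+s):=\max(\hgt(t),\hgt(s)),\qquad\hgt(\m(\lambda,t)):=\hgt(t),\\
\hgt(\f_{\varphi,i}(t_1,\dots,t_p)):=1+\max(0,\hgt(t_1),\dots,\hgt(t_p)).
\end{gather*}
Let $|Q_i|:=W\setminus\{a_i\}$, and let the other atoms be false everywhere. Declare $[t]F$ true at $y$ if $|F|\in N_{\hgt(t)}(y)$, and $\lambda:F$ true at $y$ if $|F|=W$. Call a formula \emph{valid} if it is true at all worlds.

\emph{Every realization of $\beta_n$ is false at $w$.} No $N_h(y)$ contains $\emptyset$, so every realization of $\Diamond\top$ is valid. Both $W$ and the sets $|Q_i|$ belong to every $N_h(w)$. Thus the antecedent is true at $w$. The truth set of $\neg(Q_1\wedge\dots\wedge Q_n)$ is $V$, which belongs to every $N_h(v_j)$. So every realization of $\Diamond(Q_1\wedge\dots\wedge Q_n)$ is false at all $v_j$, and the consequent is false at $w$.

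\emph{Every theorem of $\JEM(\Sigma)$ is valid.} The axioms $\mathbf j$, $\mathbf{jt}$ and $\mathbf{j4}$ are clearly valid. So are $\mathbf{jm}$ and $\mathbf{j{+}}_2$, because the $N_h$ are monotonic and increase with $h$. If all axioms are valid, then so are the formulas given by $\CS$. It therefore remains to consider an instance $\varphi^\sharp\sigma$ with $\varphi\in\Sigma$.

There is an $h$ such that in this instance the negative boxes of $\varphi$ carry terms of height at most $h$, and the positive boxes carry terms of height $h+1$. Since $n>2^k$, there are distinct $a,a'\in V$ that agree on $P\sigma$ for every atom $P$ of~$\varphi$. Let $N'$ be like $N_h$, except that
\[
N'(v_{h+1}):=\{X\subseteq W\mid a\in X\}.
\]
Then $N'$ is monotonic and
\begin{equation}\label{eq:between}
N_h(y)\subseteq N'(y)\subseteq N_{h+1}(y)\qquad\text{for all }y\in W.
\end{equation}
Let $\mathcal M$ be the modal model on $(W,N')$ in which each atom $P$ of $\varphi$ has the truth set $|P\sigma|$ and the other atoms are false everywhere. All boxed formulas are false on $V$. Hence all formulas $\Diamond B$ are true on $V$, and $a$ and $a'$ satisfy the same modal formulas.

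We check that every instance $\Box\Diamond B\wedge\Box C\to\Box\Diamond(B\wedge C)$ of $\beta$ is true throughout $\mathcal M$. On $V$ its antecedent is false. At $v_j$ its consequent is true, since $\Diamond(B\wedge C)$ holds on $V$ and $V\in N'(v_j)$. Suppose that the antecedent is true at $w$. Then $\Diamond B$ is true at $v_{h+1}$, so $B$ is true at $a$. Moreover, $C$ fails at no more than one point of $V$. Since $a$ and $a'$ agree on $C$, it is true at $a$. So $B\wedge C$ is true at $a$, and $\Diamond(B\wedge C)$ is true at every $v_j$ with $j>h$. It is also true on $V$. Thus the consequent is true at $w$.

It follows that all theorems of $\EM+\{\beta\}$, including $\varphi$, are true throughout~$\mathcal M$. By \eqref{eq:between} and monotonicity, an induction on occurrences $\psi$ in $\varphi$ gives
\[
|\psi|^{\mathcal M}\subseteq|\psi^\sharp\sigma|\ \text{ for positive }\psi,
\qquad
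|\psi^\sharp\sigma|\subseteq|\psi|^{\mathcal M}\ \text{ for negative }\psi,
\]
where $\psi^\sharp$ is the corresponding part of $\varphi^\sharp$. Taking $\psi=\varphi$, we see that $\varphi^\sharp\sigma$ is valid.
\end{proof}

\section{Conclusion}

For axiomatically appropriate and schematic constant specifications, the realization theorems for $\E$ and $\EM$ extend to all congruential logics and, with recursive terms, to all monotonic logics. Each modal axiom costs one explicit scheme, and neither cut elimination nor completeness of the modal logic is required.

Without recursive terms, the bound on modal depth is exact. The Skolem forms of axioms of depth at most one always suffice. At depth two there is a finitely axiomatized logic for which no finite choice of axioms works.

Our terms are coarse, since they collect all operations that the derivation might need, and we have not tried to keep them short. We also leave open a characterization of the sets $\Sigma$ for which $\JEM(\Sigma)$ realizes $\EM+\Sigma$. Theorems~\ref{t:unif} and~\ref{t:neg} show that both outcomes occur at depth two.

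\appendix

\section{Realization for uniform axioms}\label{ap:unif}

\begin{proof}[Proof of Theorem~\ref{t:unif}]
We keep the notation of Section~3. Put $q:=l+b$ and $k:=(q2^n+1)b$. For $d<q$ and $h\le2^n$ let
\[
t^d_h:=g^{\,1+3((q-1-d)2^n+h)}(\mathbf x).
\]
By \eqref{eq:g1} we have $g(\mathbf x)\sqsubseteq t^d_0$. For $h<2^n$ we also have
\begin{equation}\label{eq:win}
t^d_{h+1}=g^3(t^d_h),\qquad\text{and}\qquad t^d_{h+1}\sqsubseteq t^{d'}_0\ \text{ whenever }d'<d.
\end{equation}

We define translations $B\mapsto B^{(d)}$ on $\Phi$ for $d\le q$. All of them fix atoms and $\bot$ and commute with $\to$. Put $(\Box B_i)^{(0)}:=\bot$. Let $(\Box B_i)^{(d+1)}$ be the formula $C_i$ of Lemma~\ref{l:sel} for the chain $t^d_0,\dots,t^d_{2^n}$ and the formulas $F_i:=B_i^{(d)}$. Write $\chi^d_h$ for the accompanying case formulas.

By induction on $i$, we derive $A_i^{(d+1)}$ whenever $b+i\le d+1\le q$. Tautologies and modus ponens are immediate. If $A_i$ comes from $A_j$ by $(\mathbf{RM})$, then $A_j^{(d)}$ has been derived. We lift it and apply \eqref{eq:g1} and Lemma~\ref{l:sel}(3).

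Let $A_i=\varphi(\bar D)$ with $\varphi\in\Sigma$. Let $\delta_0\le b$ be the depth of the atoms of $\varphi$, if there are any. Fix $h<2^n$ and put $t:=t^d_h$. Let $\sigma$ send every justification variable to $g(t)$ and each $P_j$ to $D_j^{(d+1-\delta_0)}$. For an occurrence $\psi$ of depth $\delta$ in $\varphi$ put
\[
\psi':=\psi^\rho\sigma\qquad\text{and}\qquad\psi'':=\psi(\bar D)^{(d+1-\delta)}.
\]
This is defined because $\delta\le b\le d$. By uniformity, $\psi'=\psi''$ if $\psi$ is an atom.

First consider occurrences of depth at least one. By induction we derive $\psi'\to\psi''$ for positive $\psi$ and $\psi''\to\psi'$ for negative $\psi$. Only the case of an occurrence $\Box\psi$, say of depth $\delta\ge1$, needs an argument. This occurrence is positive by hypothesis, so $(\Box\psi)'=[s(g(t))]\psi'$ for some $s\in S$. By \eqref{eq:g1} and a lifting of $\psi'\to\psi''$ we get
\begin{equation}\label{eq:pos}
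(\Box\psi)'\to[g^3(t)]\psi''.
\end{equation}
By \eqref{eq:win}, the consequent implies $[t^{d-\delta}_0]\psi''$. This implies $(\Box\psi)''$ by Lemma~\ref{l:sel}(2).

Now let $\Box\psi$ have depth zero. If it is positive, we obtain \eqref{eq:pos} as before. Since $g^3(t)=t^d_{h+1}$, Lemma~\ref{l:sel}(1) gives
\[
\chi^d_h\to((\Box\psi)'\to(\Box\psi)'').
\]
If it is negative, then $(\Box\psi)'=[g(t)]\psi'$. Lifting $\psi''\to\psi'$ gives $[t]\psi''\to(\Box\psi)'$, and Lemma~\ref{l:sel}(1) gives
\[
\chi^d_h\to((\Box\psi)''\to(\Box\psi)').
\]
Note that none of the lifted implications depends on the assumption $\chi^d_h$. From $\vdash\varphi'$ we now get $\chi^d_h\to\varphi''$ by propositional reasoning. The formula $\varphi''=A_i^{(d+1)}$ is the same for all $h$, so it is derivable.

We have thus derived $A^{(q)}$, with at most $b$ liftings for each pair $(d,h)$. For an occurrence $B$ of depth $\delta$ in $A$ put $B^*:=B^{(q-\delta)}$. By Lemma~\ref{l:sel}(2), the hypothesis of Lemma~\ref{l:extr} holds with $v:=t^{q-\delta-1}_{2^n}$ for a box of depth $\delta$. Lemmas~\ref{l:extr} and~\ref{l:prov} yield a provable normal realization of $A$.
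\end{proof}

\section{Realization without schematic constant specifications}\label{ap:rank}

\begin{proof}[Proof of Theorem~\ref{t:rank}]
We again use translations $B\mapsto B^{(d)}$ on $\Phi$ that fix atoms and $\bot$ and commute with $\to$. This time the terms needed for level $d+1$ are chosen after level $d$ is complete. Hence neither provisional steps nor Lemma~\ref{l:basic}(2) are needed.

\emph{The congruential case.} Let $B^{(0)}:=B^{\e(\xi)}$. Given level $d$, internalize each provable implication $B^{(d)}\to C^{(d)}$ with $B,C\in\Phi$. Let $\lambda_d$ be a sum of at least two proof terms that has all the resulting terms as summands. Put
\[
(\Box B)^{(d+1)}:=[\e(\lambda_d)]B^{(d)}.
\]
Every $B^{(d)}$ is a realization of $B$. We show $\vdash A_i^{(d+1)}$ for $d+1\ge i$ by induction on $i$. Tautologies and modus ponens are immediate. The premises of an application of $(\mathbf{RE})$ are provable at level $d$, so its conclusion is provable at level $d+1$ by $\mathbf{j{+}}_1$ and $\mathbf{je}$. If $\varphi\in\Sigma$, then $\varphi$ has rank one. So $\varphi(\bar D)^{(d+1)}$ is the instance of $\varphi^{\e(\lambda_d)}$ with $D_j^{(d)}$ for $P_j$, which is an axiom. Thus $\vdash A^{(l)}$.

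\emph{The monotonic case.} Put $q:=l+b$. By induction on $d\le q$ we define level $d$, together with realizations $B^r$ of the occurrences $B$ of depth $q-d$ in $A$, such that
\begin{enumerate}
\item[(a)] $\vdash A_i^{(d)}$ for all $i\le\min(d,l)$;
\item[(b)] for these occurrences, $\vdash B^{(d)}\to B^r$ if $B$ is positive and $\vdash B^r\to B^{(d)}$ if $B$ is negative.
\end{enumerate}
Put $(\Box B)^{(0)}:=\bot$. Both conditions are vacuous for $d=0$, since $q>b$.

Suppose that stage $d<q$ is complete. Consider the finitely many formulas $B^{(d)}$ with $B\in\Phi$ and $B^r$ with $B$ of depth $q-d$ in $A$. Let $\lambda_1,\dots,\lambda_k$ internalize all provable implications between two of them. Form $g$ as in \eqref{eq:g} from these terms. By \eqref{eq:g2}, each such implication $F\to G$ yields $\vdash[t]F\to[g(t)]G$ for all $t$. Put $t_h:=g^{h+1}(\mathbf x)$, and let $(\Box B_i)^{(d+1)}$ be the formula $C_i$ of Lemma~\ref{l:sel} for this chain and $F_i:=B_i^{(d)}$. Realize a box of depth $q-d-1$ in $A$ by $x_j$ if it is the $j$th negative box of $A$, and by $g(t_{2^n})$ if it is positive.

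Condition (b) for $d+1$ follows from (b) for $d$ and Lemma~\ref{l:sel}(2), by the implications in the proof of Lemma~\ref{l:extr}. We prove (a) for $d+1$ by induction on $i$. Tautologies and modus ponens are immediate. The premise of an application of $(\mathbf{RM})$ is provable at level $d$, so Lemma~\ref{l:sel}(3) applies. For a line $\varphi(\bar D)$ with $\varphi\in\Sigma$ and for $h<2^n$, let $\sigma$ send every justification variable to $t_h$ and each $P_j$ to $D_j^{(d)}$. Since $\varphi$ has rank one, $\varphi(\bar D)^{(d+1)}$ arises from the theorem $\varphi^\rho\sigma$ by putting the appropriate $C_j$ in place of each outermost boxed part. That part is $[t_h]B_j^{(d)}$ if it is negative, and $[s(t_h)]B_j^{(d)}$ with $s\in S$ if it is positive. By \eqref{eq:g1} and Lemma~\ref{l:sel}(1) we get $\vdash\chi_h\to\varphi(\bar D)^{(d+1)}$ for every $h$, and hence $\vdash\varphi(\bar D)^{(d+1)}$.

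For $d=q$, conditions (a) and (b) give $\vdash A^r$. This realization is normal by construction.
\end{proof}

\end{document}
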